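# SUPPORT FUNCTIONALS IN NORM CLOSED LINEAR VARIETIES

Claude

*Autonomous unpublished manuscript*

G. Luna proved a form of the Bishop–Phelps theorem in which the support functional is confined to a weak\* closed linear variety of finite codimension in the dual of a real Banach space $E$. We ask what happens when the variety $x^*+M$ is closed only in norm. In finite codimension Luna's result survives in every $E$, provided his condition on the asymptotic cone is imposed in $E^{**}$ (Corollary 1.3). For bounded closed convex sets, finite codimension can be weakened to reflexivity of $E^*/M$ if $E$ has the Radon–Nikodým property (Theorem 3.2) or is L-embedded (Theorem 3.5), but not if $E$ contains $c_0$ (Proposition 1.4). When $E$ is separable and has the Radon–Nikodým property, we determine all the subspaces $M$ for which density holds for every bounded closed convex set (Theorem 2.6). For each of the remaining subspaces, some such set has no nonzero support functional in $M$ at all (Corollary 2.7).

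**1.** Throughout, $E$ is a real Banach space, regarded as a subspace of $E^{**}$, and $M$ is a norm closed linear subspace of $E^*$. The closed unit ball of a space $X$ is $B_X$. The annihilator $N^\perp$ of $N\subset E$ is taken in $E^*$, and $M^\perp$ is taken in $E^{**}$. For $z\in E^{**}$ put
$$\|z\|_M=\sup\{\langle z,m\rangle\mid m\in B_M\}=\min\{\|z-r\|\mid r\in M^\perp\}.$$

If $C$ is a subset of $E$ or $E^{**}$, its support function on $E^*$ is $S_C$, with $S_\emptyset=-\infty$. If $C$ is convex, $0^+C$ is its asymptotic cone. For $C\subset E$, let $\psi_C$ be the indicator function, $\widetilde C$ the weak\* closure in $E^{**}$, and $\Sigma(C)$ the set of functionals, including $0$, which attain their supremum on $C$.

If $f$ is a lower semicontinuous (l.s.c.) proper convex function on $E$, then its second conjugate $f^{**}$ is a weak\* l.s.c. extension of $f$ to $E^{**}$. We write
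$$\gamma(z,x^*)=f^{**}(z)+f^*(x^*)-\langle z,x^*\rangle\ge 0 .$$
For $x\in E$ we have $\gamma(x,x^*)=0$ exactly when $x^*\in\partial f(x)$. We use Fenchel's duality theorem in this form [19]: if $g:E\to\mathbb R$ is convex and continuous, then $\inf(f+g)=-\inf_{x^*}\{f^*(x^*)+g^*(-x^*)\}$.

Luna's result [13, Corollary 1.9] concerns a closed convex set $C$, a finite dimensional subspace $N$ of $E$ with $0^+C\cap N=\{0\}$, and a functional with $0<S_C(x^*)<\infty$. It says that $x^*$ is a norm limit of elements $z^*$ of $\Sigma(C)\cap(x^*+N^\perp)$ for which $S_C(z^*)\to S_C(x^*)$. The proof passes to $E/N$, and the companion result in [14] likewise treats weak\* closed varieties.

If $M$ is the kernel of an element of $E^{**}\setminus E$, there is no such quotient to pass to. Density of $\Sigma(C)$ in $E^*$ [1] says nothing about a given proper closed variety, and neither does the residuality available under the Radon–Nikodým property [3]. Nor can one rely on linear structure, since $\Sigma(B_E)$ need not contain a two dimensional subspace [18].

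Call $M$ *admissible* if $\Sigma(C)\cap(x^*+M)$ is norm dense in $x^*+M$ for every $x^*\in E^*$ and every nonempty bounded closed convex $C\subset E$. Our question is which subspaces are admissible.

In finite codimension we replace the quotient map by Brouwer's theorem, for which we need a parametric form of the Brøndsted–Rockafellar lemma [5]. Parametric support theorems are due to De Bernardi and Veselý [7], Veselý [23] and De Bernardi [6]. They used them to study connectedness, with smoothness assumptions in the case of support functionals. The proof below adds a partition of unity to an iteration of Marques Alves and Svaiter [15].

**LEMMA 1.1.** *Let $f$ be a l.s.c. proper convex function on $E$, let $K$ be a compact metric space, and let $\varepsilon>0$. Suppose $a:K\to E$ and $a^*:K\to E^*$ are continuous and $\gamma(a(t),a^*(t))\le\varepsilon$ on $K$. Then for each $k>0$ there are continuous maps $w:K\to E$ and $w^*:K\to E^*$ with*
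$$w^*(t)\in\partial f(w(t)),\qquad \|w(t)-a(t)\|\le 16\varepsilon/k,\qquad \|w^*(t)-a^*(t)\|\le k .$$

*Proof.* After multiplying the norm of $E$ by a constant, we may assume $k=4\sqrt\varepsilon$. Put $g_t(x)=\frac12\|x-a(t)\|^2-\langle x,a^*(t)\rangle$ and
$$\Phi_t(x,x^*)=f(x)+g_t(x)+f^*(x^*)+g_t^*(-x^*).$$
This function is convex on $E\times E^*$, and its infimum is $0$ by Fenchel's theorem. Suppress $t$ and write $\Delta=\frac12\|x-a\|^2+\frac12\|x^*-a^*\|^2$. Since $g^*(-x^*)=\langle a,a^*-x^*\rangle+\frac12\|x^*-a^*\|^2$, we have
$$\Phi(x,x^*)=\gamma(x,x^*)+\Delta+\langle x-a,x^*-a^*\rangle\ge\gamma(x,x^*),$$
$$\Phi(x,x^*)+\gamma(a,a^*)=\gamma(x,a^*)+\gamma(a,x^*)+\Delta\ge\Delta .$$

For fixed $(x,x^*)$ the set $\{t\mid\Phi_t(x,x^*)<\varepsilon/4\}$ is open, and these sets cover $K$. A finite partition of unity therefore gives continuous maps $a_1,a_1^*$ with $\Phi_t(a_1(t),a_1^*(t))<\varepsilon/4$. By the two inequalities,
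$$\gamma(a_1,a_1^*)\le\varepsilon/4,\qquad\|a_1-a\|\le2\sqrt\varepsilon,\qquad\|a_1^*-a^*\|\le2\sqrt\varepsilon .$$
Repeat this step with $\varepsilon/4,\varepsilon/16,\dots$ in place of $\varepsilon$. The resulting maps converge uniformly to maps $w,w^*$ within $4\sqrt\varepsilon$ of $a,a^*$, and $\gamma(w,w^*)=0$ by lower semicontinuity. ∎

**THEOREM 1.2.** *Let $f$ be a l.s.c. proper convex function on $E$, let $M$ have finite codimension, and let $x^*\in\operatorname{dom}f^*$. Suppose no nonzero $r\in M^\perp$ satisfies $\langle r,y^*-x^*\rangle\le0$ for all $y^*\in\operatorname{dom}f^*$. Then for each $\varepsilon>0$ there are $z\in E$ and $z^*\in x^*+M$ with*
$$z^*\in\partial f(z),\qquad\|z^*-x^*\|\le\varepsilon,\qquad|f^*(z^*)-f^*(x^*)|\le\varepsilon .$$

*Proof.* Let $q:E^*\to E^*/M$ be the quotient map. The convex set $q(\operatorname{dom}f^*-x^*)$ contains $0$ and has no supporting hyperplane there. Hence there are $y_i^*\in\operatorname{dom}f^*$ such that the points $q(y_i^*-x^*)$ are the vertices of a simplex $K_1$ with $0$ in its interior.

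Put $\eta=\varepsilon/18$. Choose $x\in E$ with $\gamma(x,x^*)<\eta$, and $\delta\in(0,\varepsilon]$ with $f^*\ge f^*(x^*)-\varepsilon$ on $x^*+\delta B_{E^*}$. For $\rho\in(0,1)$ let $K=\rho K_1$, and let $a^*:K\to E^*$ be the affine map taking $\rho q(y_i^*-x^*)$ to $x^*+\rho(y_i^*-x^*)$. Then $q(a^*(t)-x^*)=t$. If $\rho$ is small enough, convexity of $f^*$ gives
$$\|a^*(t)-x^*\|\le\delta/2,\qquad f^*(a^*(t))\le f^*(x^*)+\eta,\qquad\gamma(x,a^*(t))\le\eta\qquad(t\in K).$$

Now choose $k\in(0,\delta/2]$ so that $k\|x\|\le\eta$ and $kB_{E^*/M}\subset K$. Apply Lemma 1.1 with $a(t)=x$ and with $\eta$ in place of $\varepsilon$. The continuous map $t\mapsto q(a^*(t)-w^*(t))$ takes $K$ into itself, so it has a fixed point $t$. Put $z=w(t)$ and $z^*=w^*(t)$. Then $q(z^*-x^*)=0$ and $\|z^*-x^*\|\le\delta$, whence $f^*(z^*)\ge f^*(x^*)-\varepsilon$. Finally, $z\in\partial f^*(z^*)$ gives
$$f^*(z^*)\le f^*(a^*(t))+\langle z,z^*-a^*(t)\rangle\le f^*(x^*)+\eta+k\|x\|+16\eta\le f^*(x^*)+\varepsilon. \qquad ∎$$

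**COROLLARY 1.3.** *Let $C\subset E$ be nonempty, closed and convex, and let $M$ have finite codimension. Suppose $0^+\widetilde C\cap M^\perp=\{0\}$ and $S_C(x^*)<\infty$. Then for each $\varepsilon>0$ there is $z^*\in\Sigma(C)\cap(x^*+M)$ with $\|z^*-x^*\|\le\varepsilon$ and $|S_C(z^*)-S_C(x^*)|\le\varepsilon$. In particular, every closed subspace of finite codimension is admissible.*

*Proof.* Apply the theorem to $\psi_C$. If $\langle r,y^*-x^*\rangle\le0$ on the cone $\operatorname{dom}S_C$, then $\langle r,y^*\rangle\le0$ there. Since $\widetilde C=\{z\mid\langle z,\cdot\rangle\le S_C\}$, this puts $r$ in $0^+\widetilde C$. ∎

Since $0^+\widetilde C\cap E=0^+C$, the corollary contains Luna's.

One feature of the weak\* closed case is lost, namely the bound $\|w\|_M\le\varepsilon/k$ of [13, Proposition 1.8]. Let $E$ be the space $c$ of convergent sequences, and let $M$ be the hyperplane of functionals $x\mapsto\sum m_ix_i$, with $(m_i)\in\ell^1$. The function $f(x)=\psi_{B_E}(x)-\varepsilon\lim x_i$ satisfies $f(0)=\inf f+\varepsilon$. If $m\in M\cap\partial f(w)$, then $m+\varepsilon\lim$ attains its norm $\|m\|+\varepsilon$ at $w$. Thus $\lim w_i=1$ and $\|w\|_M=1$, however small $\varepsilon$ may be.

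Without an assumption on $E$, finite codimension cannot be weakened.

**PROPOSITION 1.4.** *The admissible subspaces of $c_0^*$ are exactly the closed subspaces of finite codimension. If $E$ contains an isomorphic copy of $c_0$, then every infinite dimensional separable Banach space is isomorphic to $E^*/M$ for some $M$ which is not admissible.*

*Proof.* Let $J:c_0\to E$ be an isomorphic embedding, and let $q$ be an operator from $\ell^1$ onto an infinite dimensional Banach space $Z$. Put $C=J(B_{c_0})$ and $M=\ker qJ^*$, so that $E^*/M\cong Z$. The set $J^*\Sigma(C)$ consists of finitely supported sequences. Hence $qJ^*\Sigma(C)$ lies in a subspace of countable algebraic dimension, which cannot be $Z$. Some translate of $M$ therefore misses $\Sigma(C)$. For the first assertion take $J$ to be the identity and use Corollary 1.3. For the second, recall that every separable Banach space is a quotient of $\ell^1$. ∎

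**2.** We now allow arbitrary codimension. We give one sufficient and one necessary condition for admissibility, and show that they coincide in two cases.

Let $\sigma$ denote the topology $\sigma(E,M)$. The *$M$-diameter* of a set is its diameter for $\|\cdot\|_M$; it is unchanged by taking the $\sigma$-closure. We say that $D$ is *full* in $A$ if $D\subset A$ and $S_D=S_A$ on $M$. For convex subsets of $E$ this means that $D$ is $\sigma$-dense in $A$.

Fix a closed subspace $N$ of $E$ with $N^\perp\subset M$; the choice $N=E$ is always allowed. We consider three conditions.

(T) Every bounded sequence in $N$ which is Cauchy for $\|\cdot\|_M$ has a weak cluster point.

(O) Every nonempty bounded convex subset of $N$ has nonempty relatively $\sigma$-open subsets of arbitrarily small $M$-diameter.

(I) If $C_1\supset C_2\supset\cdots$ are nonempty bounded closed convex subsets of $E$, each full in $C_1$, then $\bigcap C_n\ne\emptyset$.

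Condition (T) is a Tauberian condition on the restriction map $N\to M^*$. Such conditions were related to norm attainment by Neidinger and Rosenthal [17]. Condition (O) is a relative form of the weak\* convex point of continuity property studied in [8]. Our proof of sufficiency sums successive perturbations, in the manner of Stegall [22] and Borwein and Preiss [2]. For linear perturbations taken from a predual, see Ghoussoub and Maurey [9].

Call a continuous seminorm on $E$ an *$M$-seminorm* if every linear functional which it dominates belongs to $M$. Examples are $\operatorname{dist}(\cdot,N)$ and $|m|$ for $m\in M$. By the Hahn–Banach theorem, a functional dominated by a finite sum of seminorms is a sum of functionals dominated by the terms. Hence finite sums of $M$-seminorms are $M$-seminorms. So is a series $\sum s_n$ of $M$-seminorms with $s_n\le k_n\|\cdot\|$ and $\sum k_n<\infty$, since a functional which it dominates lies within $\sum_{j>n}k_j$ of $M$ for every $n$.

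**LEMMA 2.1.** *Assume* (O). *Let $f$ be a l.s.c. proper convex function on $E$ with bounded effective domain, and let $k,\varepsilon>0$. Then there are a convex function $h:E\to\mathbb R$, an $M$-seminorm $s\le k\|\cdot\|$ and $\eta>0$ such that $|h(x)-h(y)|\le s(x-y)$ for all $x,y$, and such that*
$$\{y\mid (f+h)(y)\le\inf(f+h)+\eta\}$$
*has $M$-diameter at most $\varepsilon$.*

*Proof.* We may assume $\inf f=0$. The function $g(y)=\inf_b\{f(y-b)+\frac k2\|b\|\}$ is convex, Lipschitz and nonnegative, and $A=\{g<1\}$ is nonempty and bounded. Apply (O) to $(A-x_0)\cap N$, where $x_0\in A$. We obtain $x\in A$ and $m_1,\dots,m_n\in M$ such that
$$V=\Big\{y\in A\cap(x+N)\ \Big|\ \sum|\langle y-x,m_i\rangle|<1\Big\}$$
has $M$-diameter at most $\varepsilon/2$. Let $p$ be the $M$-seminorm $\operatorname{dist}(\cdot,N)+\sum|m_i|$, and for $\delta\in(0,1)$ put
$$W=\{w\mid g(w)\le g(x)+\delta,\ p(w-x)\le\delta\}.$$
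Every $w\in W$ is within $2\delta$ of some $w'\in x+N$, and then
$$g(w')\le g(x)+(1+k)\delta,\qquad\sum|\langle w'-x,m_i\rangle|\le\Big(1+2\sum\|m_i\|\Big)\delta .$$
Fix $\delta\le\varepsilon/8$ so small that these inequalities force $w'\in V$. Then $W$ has $M$-diameter at most $\varepsilon$.

Put $\lambda=2/\delta$ and $p_1(y)=\inf_b\{\frac k2\|b\|+\lambda p(y+b)\}$. This is an $M$-seminorm, dominated by both $\frac k2\|\cdot\|$ and $\lambda p$. The function $F=f+p_1(\cdot-x)$ satisfies $\inf F\le g(x)$. Choose $\theta>0$ with $\theta p\le\frac k2\|\cdot\|$ and $2\theta^2+4\lambda\theta\le\delta$, and then $y_0,b\in E$ with
$$f(y_0)+\tfrac k2\|b\|+\lambda p(y_0+b-x)\le\inf F+\theta^2 .$$
Define $h=p_1(\cdot-x)+\theta p(\cdot-y_0)$, $s=p_1+\theta p$ and $\eta=\theta^2$.

If $(f+h)(y)\le\inf(f+h)+\eta$, then
$$F(y)+\theta p(y-y_0)\le F(y_0)+\theta^2\le\inf F+2\theta^2 .$$
Hence $p(y-y_0)\le2\theta$ and $f(y)\le f(y_0)+\theta^2+2\lambda\theta$. It follows that
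$$g(y+b)+\lambda p(y+b-x)\le\inf F+2\theta^2+4\lambda\theta\le g(x)+\delta<2 .$$
Thus every such $y$ belongs to $W-b$. ∎

**PROPOSITION 2.2.** *Assume* (T) *and* (O). *Let $f$ be a l.s.c. proper convex function on $E$ with bounded effective domain. Then for all $x^*\in E^*$ and $\varepsilon>0$, the range of $\partial f$ meets $x^*+\varepsilon B_M$.*

*Proof.* We may assume $x^*=0$. Fix $y_0\in\operatorname{dom}f$, and let $d$ be the diameter of $\operatorname{dom}f$. Apply Lemma 2.1 repeatedly to obtain $h_n$, $s_n\le k_n\|\cdot\|$ and $\eta_n$ such that, with $f_n=f+h_1+\dots+h_n$, the set $W_n=\{f_n\le\inf f_n+\eta_n\}$ has $M$-diameter at most $1/n$. We can arrange that $h_n(y_0)=0$, that $k_n\le2^{-n}\varepsilon$, and that $k_nd\le2^{-n}\eta_i/3$ for $i<n$.

Then $h=\sum h_n$ is convex and Lipschitz, and $|f+h-f_n|\le\eta_n/3$ on $\operatorname{dom}f$. A minimizing sequence $(x_j)$ for $f+h$ is eventually in each $W_n$, so it is Cauchy for $\|\cdot\|_M$. Since $\operatorname{dist}(\cdot,N)\le\|\cdot\|_M$, its image in $E/N$ converges. It is therefore the sum of a norm convergent sequence and a bounded $\|\cdot\|_M$-Cauchy sequence in $N$. By (T) it has a weak cluster point $z$, which minimizes $f+h$.

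The sum rule for subdifferentials gives $z^*\in\partial f(z)$ with $-z^*\in\partial h(z)$. This functional is dominated by $\sum s_n$, so $z^*\in\varepsilon B_M$. ∎

The next three lemmas go in the opposite direction.

**LEMMA 2.3.** *Suppose* (I) *fails, and let $W\subset E$ be nonempty, compact, convex and symmetric. Then there is a nonempty bounded closed convex set $C$ such that every element of $\Sigma(C)\cap M$ vanishes on $W$.*

*Proof.* Let $(C_n)$ violate (I), and put
$$h(x)=(\operatorname{diam}C_1)^{-1}\sum_{n\ge1}2^{-n}\operatorname{dist}(x,C_n).$$
Then $h$ is convex, continuous and strictly positive, and $h\le2^{-n}$ on $C_n$. Let
$$C=\{x+w\mid x\in C_1,\ w\in(1-h(x))W\}.$$
This bounded set is convex because $1-h$ is concave, and closed because $W$ is compact. For $m\in M$ we have $S_C(m)\ge S_{C_n}(m)+(1-2^{-n})S_W(m)$ for all $n$, whence $S_C(m)=S_{C_1}(m)+S_W(m)$. If $S_W(m)>0$, this value is not attained, because $h>0$. ∎

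**LEMMA 2.4.** *Condition* (I) *implies* (T).

*Proof.* Let $(x_j)$ be Cauchy for $\|\cdot\|_M$, with $\|x_j\|\le\beta$, and let $z\in E^{**}$ be a weak\* cluster point. Then $\|z-x_j\|_M\to0$. Suppose $z\notin E$, and take $0<3\delta<\operatorname{dist}(z,E)$. Let $(a_i)$ be dense in the closed span $E_0$ of the $x_j$, and choose $u_i^*\in B_{E^*}$ with $\langle z-a_i,u_i^*\rangle>3\delta$. Let $C_n$ consist of the $x\in E$ satisfying
$$\|x\|\le\beta+\delta,\quad\operatorname{dist}(x,E_0)\le\delta,\quad\|x-z\|_M\le\delta,\quad\langle x-a_i,u_i^*\rangle\ge2\delta\ \ (i\le n).$$
The second and fourth conditions show that $\bigcap C_n=\emptyset$.

Given $n$ and $\eta\in(0,\delta)$, some $x_j$ satisfies $\|z-x_j\|_M<\eta$ and $\langle x_j-a_i,u_i^*\rangle>3\delta$ for $i\le n$. Then $x_j+(\delta-\eta)B_E\subset C_n$. Letting $\eta\to0$, we find that $S_{C_n}(m)=\langle z,m\rangle+\delta\|m\|$ for all $m\in M$ and all $n$. This contradicts (I). ∎

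Recall that a Banach space has the Radon–Nikodým property if and only if each of its nonempty bounded subsets has nonempty open slices of arbitrarily small diameter [4]. A space is Asplund if and only if each nonempty bounded subset of its dual has such slices which are weak\* open [16].

**LEMMA 2.5.** *Suppose $N$ has the Radon–Nikodým property, and that every nonempty bounded closed convex $A\subset N$ has a minimal full closed convex subset. Then* (O) *holds.*

*Proof.* It is enough to consider closed $A$. Let $D$ be such a minimal subset and let $\varepsilon>0$. Choose $u^*\in E^*$ and $\beta$ so that $D\cap\{u^*>\beta\}$ is nonempty and has diameter at most $\varepsilon$. By minimality $D'=D\cap\{u^*\le\beta\}$ is not full, so $S_{D'}(m)<\alpha<S_A(m)$ for some $m\in M$ and some $\alpha$. The set $D\cap\{m>\alpha\}$ misses $D'$, so its diameter is at most $\varepsilon$. It is $\sigma$-dense in the nonempty set $A\cap\{m>\alpha\}$, which therefore has $M$-diameter at most $\varepsilon$. ∎

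**THEOREM 2.6.** *Let $N$ be a closed subspace of $E$, and let $M$ be a closed subspace of $E^*$ containing $N^\perp$. Each of the following statements implies the next:*

(1) *Conditions* (T) *and* (O) *hold.*

(2) *$M$ is admissible.*

(3) *Condition* (I) *holds.*

*The three are equivalent if $N$ is separable and has the Radon–Nikodým property, and also if $M/N^\perp$ is an Asplund space.*

*Proof.* (1) → (2). Apply Proposition 2.2 to $\psi_C$.

(2) → (3). If $M=\{0\}$, then every functional attains its norm, so $E$ is reflexive by James's theorem [12], and (I) holds. Otherwise choose $e\in E$ not annihilated by $M$. If (I) failed, Lemma 2.3 with $W=[-e,e]$ would give a set $C$ for which $\Sigma(C)\cap M$ is not dense in $M$.

(3) → (1). Lemma 2.4 gives (T). Suppose $M/N^\perp$ is Asplund. Under the natural map $N\to(M/N^\perp)^*$, the norm pulls back to $\|\cdot\|_M$ and the weak\* topology to $\sigma$, so (O) is automatic.

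Suppose instead that $N$ is separable with the Radon–Nikodým property, and let $A\subset N$ be nonempty, bounded, closed and convex. Let $D_1\supset D_2\supset\cdots$ be full closed convex subsets of $A$. Given $m\in M$ and $\alpha<S_A(m)$, each set $D_n\cap\{m>\alpha\}$ is $\sigma$-dense in $A\cap\{m>\alpha\}$. Applying (I) to the norm closures of these sets, we obtain a point of $\bigcap D_n$ at which $m\ge\alpha$. Hence $\bigcap D_n$ is full in $A$.

By the Lindelöf property, the intersection of any chain of closed subsets of $A$ is the intersection of a decreasing sequence from the chain. Zorn's lemma now provides a minimal full closed convex subset, and Lemma 2.5 gives (O). ∎

**COROLLARY 2.7.** *Let $E$ be separable with the Radon–Nikodým property. Then either $M$ is admissible, or there is a nonempty bounded closed convex set $C$ with $\Sigma(C)\cap M=\{0\}$.*

*Proof.* Take $N=E$. If $M$ is not admissible, then (I) fails, and we apply Lemma 2.3 to a set $W$ with dense linear span. ∎

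The second alternative can occur even when $\|\cdot\|_M$ is the norm of $E$. Let $(t_i)$ be a dense sequence of distinct points of $[0,1]$, let $E=\ell^1$, and let $M$ consist of the sequences $(\varphi(t_i))$ with $\varphi\in C[0,1]$. The sets of probability vectors whose first $n$ coordinates vanish violate (I).

In the next corollary $E$ is arbitrary. Part (a) is essentially known (compare [17] and the proof of [13, Lemma 1.7]). Parts (b) and (c) describe how much agreement can be retained on certain nonreflexive subspaces.

**COROLLARY 2.8.** (a) *For a closed subspace $N$ of $E$, the annihilator $N^\perp$ is admissible if and only if $N$ is reflexive.*

(b) *Suppose a subspace $N$ of $E$ is isomorphic to the dual of an Asplund space $Y$, for instance to a separable dual. Then the functionals whose restrictions to $N$ are weak\* continuous form an admissible subspace.*

(c) *Every bounded sequence in $E$ has a subsequence $(e_n)$ with the following property. For every nonempty bounded closed convex $C$, every $x^*\in E^*$ and every $\varepsilon>0$, some $z^*\in\Sigma(C)$ satisfies $\|z^*-x^*\|\le\varepsilon$ and $\langle e_n,z^*-x^*\rangle\to0$.*

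*Proof.* (a) Here $M/N^\perp=\{0\}$ and $\|\cdot\|_M$ vanishes on $N$. Thus (O) is trivial and (T) says that $N$ is reflexive.

(b) Here $M/N^\perp\cong Y$, which gives (O). Moreover $\|\cdot\|_M$ is an equivalent norm on $N$, which gives (T).

(c) By Rosenthal's theorem [21], some subsequence $(e_n)$ is either weakly Cauchy or equivalent to the unit vector basis of $\ell^1$. Let $M=\{m\mid\langle e_n,m\rangle\to0\}$. In the first case $M$ has codimension at most one, and Corollary 1.3 applies. In the second case (b) applies with $Y=c_0$. ∎

**3.** By Corollary 2.8(a), constraints may always be taken from a reflexive subspace of $E$. Proposition 1.4 shows that this fails for reflexive subspaces of $E^{**}$ when $E$ contains $c_0$. We now prove that it holds in two large classes of spaces. Note that $M^\perp=(E^*/M)^*$ is reflexive exactly when $E^*/M$ is.

The first step needs no assumption on $E$. It uses a minimal weak\* compact convex preimage, a device familiar from the theory of Asplund spaces [16].

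**PROPOSITION 3.1.** *Suppose $E^*/M$ is reflexive. Let $A\subset E$ be nonempty, bounded, closed and convex, and let $K$ be a full weak\* compact convex subset of $\widetilde A$. Then $K\cap E$ is full in $A$. In particular,* (I) *holds.*

*Proof.* By compactness, the intersection of a chain of full weak\* compact sets is full. We may therefore assume that $K$ is minimal. For $\eta>0$ consider the convex set
$$D_\eta=\{x\in A\mid\operatorname{dist}(x,K)<\eta\}.$$

We first show that $D_\eta$ is full in $A$. Let $m\in M$ and $\alpha<S_A(m)$, and put
$$A'=A\cap\{m>\alpha\},\qquad Z=(K-A')\cap M^\perp .$$
The restrictions to $M$ of the elements of $K$ form a weak\* compact convex subset of $M^*$ with support function $S_A|_M$. This subset contains $x|_M$ for every $x\in A$. Hence for each $x\in A'$ there is $r\in Z$ with $x+r\in K$. Since $x+r\in\widetilde A$ and $\langle x+r,m\rangle>\alpha$, the point $x+r$ lies in the weak\* closure of $A'$.

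Suppose the convex set $Z$ were at positive distance from $0$. By reflexivity every continuous functional on $M^\perp$ comes from $E^*$, so some $u^*\in E^*$ would satisfy $\langle r,u^*\rangle\ge1$ on $Z$. This would give $\langle x,u^*\rangle+1\le S_{A'}(u^*)$ for every $x\in A'$, which is impossible. So $Z$ contains elements of arbitrarily small norm, and $D_\eta$ meets $A'$. Thus $D_\eta$ is full.

It follows that $\bigcap_\eta\widetilde D_\eta$ is full. It is contained in $\bigcap_\eta(K+\eta B_{E^{**}})=K$, and so equals $K$ by minimality. Therefore each $x\in D_\eta$ satisfies
$$\operatorname{dist}(x,D_{\eta/2})=\operatorname{dist}(x,\widetilde D_{\eta/2})\le\operatorname{dist}(x,K)<\eta,$$
where the equality follows from the separation theorem. Starting from $x$, we can thus pass successively to $D_{\eta/2},D_{\eta/4},\dots$ by steps shorter than $\eta,\eta/2,\dots$. The limit is a point of $K\cap E$ within $2\eta$ of $x$. Since every $D_\eta$ is full, so is $K\cap E$.

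To obtain (I), take $A=C_1$ and $K=\bigcap\widetilde C_n$. ∎

**THEOREM 3.2.** *If $E$ has the Radon–Nikodým property and $E^*/M$ is reflexive, then $M$ is admissible.*

*Proof.* Take $N=E$. Proposition 3.1 and Lemma 2.4 give (T). Given a nonempty bounded closed convex set $A$, let $K$ be a minimal full weak\* compact convex subset of $\widetilde A$. Then $D=K\cap E$ is full in $A$. If $D'\subset D$ is closed, convex and full, its weak\* closure must be $K$, so $D'=D$. Lemma 2.5 gives (O), and the implication (1) → (2) of Theorem 2.6 completes the proof. ∎

Separability is not needed here. The theorem already goes beyond Corollaries 1.3 and 2.8(a) for $\ell^1$, which has no infinite dimensional reflexive subspace although its dual has $\ell^2$ as a quotient.

Spaces such as $L^1[0,1]$ require another argument. We use the following lemma, which goes back to Rockafellar [20].

**LEMMA 3.3.** *Let $f$ be l.s.c. proper convex and $h$ finite, continuous and convex on $E$. If $f^{**}$ and $h^{**}$ are finite at $z\in E^{**}$, then some net $(y_\alpha)$ in $E$ converges weak\* to $z$, with $f(y_\alpha)\to f^{**}(z)$ and $h(y_\alpha)\to h^{**}(z)$.*

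*Proof.* By Fenchel's theorem $(f+h)^*$ is the infimal convolution of $f^*$ and $h^*$, so $(f+h)^{**}=f^{**}+h^{**}$. The epigraph of this function is the weak\* closure of that of $f+h$. Hence there is a net converging weak\* to $z$ along which the sum has the required limit. By weak\* lower semicontinuity, so does each term. ∎

The Brøndsted–Rockafellar lemma, applied inside $M$, controls the displacement of a point only modulo $M^\perp$. The hypothesis below makes the uncontrolled part of each displacement increase a bounded quantity, so that the displacements can be summed.

**PROPOSITION 3.4.** *Suppose there is a continuous seminorm $p$ on $E$ such that*
$$p^{**}(x+r)\ge p(x)+\operatorname{dist}(r,E)\qquad(x\in E,\ r\in M^\perp).\tag{$*$}$$
*Then the conclusion of Proposition 2.2 holds, and so $M$ is admissible.*

*Proof.* Let $p\le c\|\cdot\|$, and let $s$ be the restriction of $\|\cdot\|_M$ to $E$. Then $p^{**}$ and $s^{**}$ are seminorms on $E^{**}$, dominated by $c\|\cdot\|$ and $\|\cdot\|$ respectively. For $r\in M^\perp$ and $y\in E$ we have $s^{**}(r)\le\|y\|_M+\|r-y\|\le2\|r-y\|$, so
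$$s^{**}(r)\le2\operatorname{dist}(r,E).$$

Let $f$ be l.s.c. proper convex with bounded effective domain, so that $f^*$ is Lipschitz. Given $x^*$ and $\varepsilon$, take any $x\in E$ with $\gamma(x,x^*)\le\varepsilon^2$. Then $x|_M$ is an $\varepsilon^2$-subgradient at $0$ of the function $f^*(x^*+\cdot)$ on $M$. By the Brøndsted–Rockafellar lemma [5], this function has a subgradient within $\varepsilon$ of $x|_M$ at some $m\in\varepsilon B_M$. Put $y^*=x^*+m$. By the Hahn–Banach theorem the subgradient extends to some $z\in\partial f^*(y^*)\subset E^{**}$. Thus $\gamma(z,y^*)=0$, and $z=x+r+v$ with $r\in M^\perp$ and $\|v\|\le\varepsilon$. By $(*)$,
$$s^{**}(z-x)\le2\operatorname{dist}(r,E)+\varepsilon\le2\big(p^{**}(z)-p(x)\big)+(2c+1)\varepsilon .$$
Apply Lemma 3.3 to $f$ and $s(\cdot-x)$. Since $p^{**}$ is weak\* l.s.c., we obtain $y\in E$ with
$$\gamma(y,y^*)\le\varepsilon^2/4,\qquad\|y-x\|_M\le2\big(p(y)-p(x)\big)+(2c+4)\varepsilon .$$

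Repeat this step with $\varepsilon/2,\varepsilon/4,\dots$. We get pairs $(x_n,x_n^*)$ with $x_n\in\operatorname{dom}f$, $\gamma(x_n,x_n^*)\to0$ and $x_n^*\to w^*\in x^*+2\varepsilon B_M$. Since $p$ is bounded on $\operatorname{dom}f$, the estimates telescope to give $\sum\|x_{n+1}-x_n\|_M<\infty$. Hence $d_n=\sup_{j\ge n}\|x_j-x_n\|_M\to0$.

Let $w\in E^{**}$ be a weak\* cluster point of $(x_n)$. Then $\gamma(w,w^*)=0$, and it remains to show that $w\in E$. By $(*)$ we have $p(y)\le c\inf_{r\in M^\perp}\|y+r\|=c\|y\|_M$ for $y\in E$. Lower semicontinuity now gives $\|w-x_n\|_M\le d_n$ and $p^{**}(w-x_n)\le cd_n$. Write $w-x_n=r+v$ with $r\in M^\perp$ and $\|v\|\le d_n$. Then $\operatorname{dist}(r,E)\le p^{**}(r)\le2cd_n$, so $\operatorname{dist}(w,E)\le(2c+1)d_n\to0$. ∎

The space $E$ is *L-embedded* if there is a linear projection $P$ of $E^{**}$ onto $E$ with $\|z\|=\|Pz\|+\|z-Pz\|$ for all $z$. Examples are the spaces $L^1(\mu)$ and the preduals of von Neumann algebras [11, Chapter IV].

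**THEOREM 3.5.** *Let $E$ be L-embedded, with projection $P$. If the restriction of $P$ to $M^\perp$ is weakly compact, and in particular if $E^*/M$ is reflexive, then $M$ is admissible.*

*Proof.* Put $Q=I-P$ and
$$p(x)=\inf\{2\|x-Pr\|+\|Qr\|\mid r\in M^\perp\}.$$
This is a seminorm on $E$, with $p\le2\|\cdot\|$ and $p(Pr)\le\|Qr\|$ for $r\in M^\perp$.

Let $z\in E^{**}$ and $\eta>0$. Lemma 3.3, applied to $p$ and the norm, gives a bounded net $(x_\alpha)$ in $E$ converging weak\* to $z$, with $p(x_\alpha)\to p^{**}(z)$. Choose $r_\alpha\in M^\perp$ with
$$2\|x_\alpha-Pr_\alpha\|+\|Qr_\alpha\|\le p(x_\alpha)+\eta .$$
The net $(r_\alpha)$ is bounded, so we may assume that $Pr_\alpha$ converges weakly to some $y\in E$. By lower semicontinuity,
$$p^{**}(z)+\eta\ge2\|z-y\|+p(y)=2\|Qz\|+2\|Pz-y\|+p(y)\ge2\|Qz\|+p(Pz).$$
Let $\eta\to0$ and take $z=x+r$, with $x\in E$ and $r\in M^\perp$. We obtain
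$$p^{**}(x+r)\ge2\|Qr\|+p(x+Pr)\ge p(x)+\|Qr\|,$$
which implies $(*)$. ∎

**COROLLARY 3.6.** *If $E=L^1(\mu)$, then every closed subspace $M$ for which $E^*/M$ is separable is admissible.*

*Proof.* The dual $E^*$ is a space $C(K)$ with $K$ extremally disconnected. By Grothendieck's theorem [10], every operator from it into a separable space is weakly compact, so $E^*/M$ is reflexive. ∎

Neither implication of Theorem 2.6 can be reversed in general. Take $N=E=c_0$. The subspace $M=E^*$ is admissible but fails (O), since every nonempty relatively weakly open subset of $B_{c_0}$ has diameter $2$. On the other hand, if $E^*/M\cong\ell^2$, then $M$ satisfies (I) by Proposition 3.1 but is not admissible by Proposition 1.4. We have not obtained a description of the admissible subspaces valid for every $E$, nor of the spaces $E$ in which reflexivity of $E^*/M$ suffices.
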